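# A SHORT PROOF OF CONVEXITY FOR SYMMETRIC DISPLACEMENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Suppose that a stiffness matrix $K(x)$ is affine in the design $x$, and is symmetric and positive definite on a convex set of designs. The main theorem of Svanberg's paper [1] states that $\gamma p^TK^{-1}(x)p$ is then convex in $x$, for every fixed load $p$ and every $\gamma>0$.

We derive this from the equilibrium equations in two lines. The proof uses no derivative, eigenvalue, Schur complement or variational principle, and no square is expanded or completed. It ends in a known identity, so the contribution is a shorter derivation. The saving is large compared with ref [1], and small compared with the best other proofs known to us.

Svanberg's convexity results for global displacement constraints and for the lowest natural frequency are also proved in full. The latter requires the same assumptions on the mass matrix as on $K$.

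## 1. Introduction

A numerical method for minimum weight design can normally promise only a local minimum. Ref [1] singles out three kinds of constraint under which such a minimum is necessarily global. Its central result, theorem 4.2, concerns a displacement measured along the applied load. It is proved there by differentiating $K^{-1}$ twice and examining the Hessian.

In matrix language, the theorem says that inversion is convex on positive definite matrices. This fact is older than ref [1]; see refs [2] and [3], and ref [4] for further sources. It can be proved by spectral reduction to scalars, as in ref [5], or by Schur complements, as in ref [6].

The two simplest proofs we know both complete a square. One is the minimum potential energy argument, which is standard in structural optimization; see e.g. ref [7]. The other is the sum of squares argument of Lieb and Ruskai, refs [8] and [9], and it is the closest earlier work.

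Our proof starts instead from the observation that two residual forces have mean zero. This device is borrowed. It is a matrix-weighted form of the variance rule $E[U(U-EU)]=E[(U-EU)^2]$, and it is the orthogonality behind the finite element rule that the energy of the error equals the error in the energy; see ref [10]. Section 3 gives the proof and compares it with the earlier ones.

Throughout, $X\subset R^n$ is a convex set of designs. (In ref [1] it is a box.) The weight, stiffness matrix and mass matrix are

$$w(x)=w_0+\sum_j x_jw_j,\qquad K(x)=K_0+\sum_j x_jK_j,\qquad M(x)=M_0+\sum_j x_jM_j .$$

We assume that $K(x)$ is symmetric and positive definite for every $x\in X$. In section 5 the same is assumed of $M(x)$. The individual matrices $K_j$ and $M_j$ need not be semidefinite. Loads do not depend on $x$, and $S$ denotes the euclidean unit sphere in the space of displacements.

## 2. Convex optimization problems

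The following notation is used in sections 2 to 5. We take arbitrary designs $x^1,x^2\in X$ and arbitrary numbers $\mu_1,\mu_2>0$ with sum one, and put

$$z=\sum\mu_ix^i,\qquad A_i=K(x^i).$$

Unmarked sums run over $i=1,2$. Since $K$ is affine, $K(z)=\sum\mu_iA_i$.

**Definition 2.1:** A function $f$ is convex over $X$ if $f(z)\le\sum\mu_if(x^i)$ for all such choices. It is concave if the opposite inequality always holds.

If $f$ is convex, then $f(x^1)\le\alpha$ and $f(x^2)\le\alpha$ imply $f(z)\le\alpha$. The constraint $f\le\alpha$ therefore defines a convex set. Such sets matter for the following standard reason.

**Lemma 2.2:** If $\Omega\subset X$ is convex, every local minimum point of $w$ on $\Omega$ is a global one.

**Proof:** Suppose that $x,y\in\Omega$ and $w(y)<w(x)$. For $0<t\le1$, the design $x+t(y-x)$ lies in $\Omega$ and has weight $w(x)+t(w(y)-w(x))<w(x)$. Letting $t\to0$ shows that $x$ is not a local minimum point. ∎

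## 3. Symmetric displacement constraints

**Definition 3.1** (ref [1]): For fixed vectors $p$ and $q$, put $d(x)=q^TK^{-1}(x)p$. The constraint $d(x)\le\alpha$ is called symmetric when $q=\gamma p$ with $\gamma>0$.

**Theorem 3.2** (theorem 4.2 of ref [1]): Let $K$ be affine, symmetric and positive definite on the convex set $X$. If $q=\gamma p$ with $\gamma>0$, then $d$ is convex over $X$.

**Proof:** Let $u_1,u_2,u$ be the displacements of the three designs, so that $A_iu_i=p=K(z)u$. Since $\sum\mu_iA_i=K(z)$,

$$\sum\mu_iA_i(u_i-u)=p-p=0. \tag{3.1}$$

Using first $p^T=u_i^TA_i$, and then (3.1) multiplied by $u^T$, we get

$$\sum\mu_i\,p^T(u_i-u)=\sum\mu_i\,u_i^TA_i(u_i-u)=\sum\mu_i\,(u_i-u)^TA_i(u_i-u)\ge0. \tag{3.2}$$

The left side, multiplied by $\gamma$, is $\sum\mu_id(x^i)-d(z)$. ∎

Mechanically, $A_i(u_i-u)=p-A_iu$ is the force left unbalanced when design $x^i$ is held at the displacement of design $z$. Equation (3.1) says that these forces have mean zero. Equation (3.2) says that the convexity gap of $p^TK^{-1}p$ is twice the mean strain energy of the corrections $u_i-u$.

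The calculation also shows the role of the assumption $q=\gamma p$. For an arbitrary $q$, let $A_is_i=q=K(z)s$. The same two equalities give

$$\sum\mu_id(x^i)-d(z)=\sum\mu_i\,(s_i-s)^TA_i(u_i-u).$$

In the symmetric case $s_i-s=\gamma(u_i-u)$. In general the sum can be negative, as it is for suitable designs of the 4-bar truss in section 3 of ref [1].

For comparison, we write out the two shortest earlier arguments. Both introduce a trial vector $v$ and, for a design with $Ku=p$, expand

$$
\begin{aligned}
0\le(u-v)^TK(u-v)&=u^TKu-u^TKv-v^TKu+v^TKv\\
&=p^Tu-(2p^Tv-v^TKv).
\end{aligned}\tag{3.3}
$$

The potential energy proof notes that equality holds at $v=u$, so that

$$p^TK^{-1}(x)p=\max_v\{2p^Tv-v^TK(x)v\}.$$

It then uses the convexity of a maximum of affine functions. The Lieb–Ruskai proof, specialized to this setting and stripped of its matrix square roots, averages (3.3) over the two designs. It then chooses $v=K^{-1}(z)p$ and collects terms.

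The table lists what each proof uses beyond the hypotheses.

| Proof | Ingredients |
|---|---|
| Hessian, ref [1] | Two derivatives of the inverse; the second order criterion |
| Scalar reduction, ref [5] | Matrix square roots; the spectral theorem; convexity of $1/t$ |
| Schur complement, ref [6] | Block matrices; both directions of the Schur criterion |
| Potential energy, ref [7] | Expansion (3.3); its equality case; convexity of a maximum |
| Sum of squares, refs [8], [9] | Expansion (3.3); choice of $v$; collection of terms |
| Theorem 3.2 above | Subtraction of the equilibrium equations, (3.1) |

The identity between the first and last sums in (3.2) is already implicit in the Lieb–Ruskai argument. What we remove is the trial vector and the expansion (3.3). A reader who regards all derivations of one identity as the same proof should count ours as a streamlining of theirs, and not as an independent proof.

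## 4. Global displacement constraints

This section and the next supply the remaining convexity theorems of ref [1]. Their arguments are close to Svanberg's, and we claim no novelty for them. The facts that he quotes from matrix theory are proved here.

**Definition 4.1** (ref [1]): Put $d_G(x)=\max_{p,q\in S}q^TK^{-1}(x)p$. A global displacement constraint is a bound $d_G(x)\le\alpha$.

**Theorem 4.2** (theorem 5.2 of ref [1]): With $K$ as in theorem 3.2, $d_G$ is convex over $X$.

**Proof:** The inequality $(p-q)^TK^{-1}(p-q)\ge0$ gives $2q^TK^{-1}p\le p^TK^{-1}p+q^TK^{-1}q$. Hence

$$d_G(x)=\max_{p\in S}p^TK^{-1}(x)p. \tag{4.1}$$

Choose $p$ attaining this maximum at $z$. By theorem 3.2,

$$d_G(z)=p^TK^{-1}(z)p\le\sum\mu_i\,p^TA_i^{-1}p\le\sum\mu_id_G(x^i).\qquad∎$$

**Theorem 4.3** (section 5 of ref [1]): With $K$ as in theorem 3.2, let $\lambda_K(x)$ be the least eigenvalue of $K(x)$. Then $\lambda_K=1/d_G$, and $\lambda_K$ is concave over $X$.

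The proof rests on Rayleigh's classical principle.

**Lemma 4.4:** Let $A$ and $B$ be symmetric and positive definite. Then

$$\lambda=\min_{v\in S}\frac{v^TAv}{v^TBv}$$

is the least eigenvalue of $Av=\lambda Bv$, and $v^TAv\ge\lambda\,v^TBv$ for every $v$.

**Proof:** By compactness the minimum is attained, say at $v_0$. The stated inequality follows by scaling. Thus the form $v^T(A-\lambda B)v$ is nonnegative everywhere and zero at $v_0$. Its gradient $2(A-\lambda B)v_0$ must vanish, so $\lambda$ is an eigenvalue. Any eigenvalue equals the quotient at a corresponding unit eigenvector, and is therefore at least $\lambda$. ∎

**Proof of theorem 4.3:** Apply the lemma with $A=I$ and $B=K^{-1}(x)$. By (4.1) the minimum is $1/d_G(x)$, and the equation $v=\lambda K^{-1}v$ is equivalent to $Kv=\lambda v$. This proves the first assertion.

Next, let $v\in S$ be an eigenvector of $K(z)$ for $\lambda_K(z)$. The lemma, with $A=A_i$ and $B=I$, gives

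$$\lambda_K(z)=v^TK(z)v=\sum\mu_i\,v^TA_iv\ge\sum\mu_i\lambda_K(x^i).\qquad∎$$

## 5. Natural frequency constraints

The lowest natural frequency $\omega(x)$ is the positive square root of the least eigenvalue of $K(x)v=\lambda M(x)v$.

**Theorem 5.1** (theorem 7.1 of ref [1]): Let $K$ and $M$ be affine, symmetric and positive definite on $X$. For every $\omega^{min}>0$, the designs in $X$ with $\omega(x)\ge\omega^{min}$ form a convex set.

**Proof:** Suppose that $x^1$ and $x^2$ satisfy the bound. Let $v$ be a lowest mode of design $z$, scaled so that $v^TM(z)v=1$. By lemma 4.4,

$$\omega^2(z)=\sum\mu_i\,v^TA_iv\ge(\omega^{min})^2\sum\mu_i\,v^TM(x^i)v=(\omega^{min})^2.\qquad∎$$

Together, these results give the overall conclusion of ref [1].

**Corollary 5.2:** Under the assumptions of section 1, minimize $w$ over $X$ subject to any collection of symmetric displacement constraints, global displacement constraints and lower bounds on $\omega$. The feasible set is convex, and every local minimum is global.

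**Proof:** If $x^1$ and $x^2$ satisfy every constraint, then so does $z$, by theorems 3.2, 4.2 and 5.1. Now apply lemma 2.2. ∎

## 6. Conclusions

For an affine, symmetric, positive definite stiffness matrix and a fixed load, Svanberg's main theorem reduces to the two lines (3.1) and (3.2). Affine dependence makes the residual forces average to zero, symmetry turns the convexity gap into an energy, and positive definiteness gives its sign. No auxiliary result is needed. His other convexity theorems require only a maximization over unit loads and Rayleigh's principle.
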